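# Task Modeling Revisited: An Elementary Proof of the Sample Complexity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem for task modeling, which fits a linear function to the validation losses of models trained on random subsets of source tasks. The original argument uses the matrix Bernstein inequality, perturbation of matrix inverses, and Rademacher complexity bounds. We give a short proof that needs only orthogonal projections and the scalar inequalities of Markov, Jensen, and Hoeffding. Its main step bounds the smallest eigenvalue of the sample covariance by averaging one product of random projections in two ways. We obtain both conclusions of the theorem with explicit constants, and we show that the Rademacher term is unnecessary. For subsets of $\alpha$ out of $k$ tasks, our constant in the Euclidean error bound is of order $\sqrt{k}/\alpha$. An example shows that this order is unavoidable whenever $\alpha\le\sqrt{k}$.

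## 1 Introduction

How many multitask models must be trained before a linear fit to their losses can be trusted? This question arises in *task modeling* [1], a method for choosing which of $k$ source tasks to combine with a target task. The method trains models on $n$ random subsets of size $\alpha$, evaluates them on the same $N$ validation samples, and regresses the losses on the subsets. The main result of [1], its Theorem 2.1, bounds both the error of the fitted coefficients and the gap between the empirical and population risks.

The argument in [1] introduces an intermediate estimator that sees every subset. It compares the fit with this estimator through the matrix Bernstein inequality and a perturbation bound for inverses. It then applies a Rademacher bound and a union bound over all subsets. A separate, lengthy expansion handles the risks. The theory of random design least squares [3, 6] offers a shorter route to the coefficient bound. That route still imports a matrix concentration theorem, and with it the Golden–Thompson inequality or Lieb's concavity theorem.

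Our proof avoids all of these tools. We resample the observed subsets with replacement and project away from each resampled direction in turn. Every new direction shrinks the resulting product by a fixed factor in mean square. A small eigenvalue of the sample covariance would prevent this shrinkage, so small eigenvalues are unlikely. Each conclusion of the theorem then follows from one projection identity.

**Results.** We prove Theorem 2.1 of [1] with explicit constants, no Rademacher term, and a two-sided risk bound that does not depend on $\alpha$ (cf. Theorem 2.1 below).

One point about the statement needs care. In [1], the symbol $\lesssim$ allows a constant that does not grow with $n$, and applies when $n$ is large enough. We prove both inequalities in this sense. For the risk inequality, our constant depends only on the loss bound, and every $n$ is allowed. For the Euclidean inequality, our constant also has a factor $\sqrt{k}/\alpha$. The stronger reading, with a constant independent of $k$, is false (cf. Theorem 2.2).

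**Summary.** Section 2 gives the setting and the two theorems, and Section 3 concludes. Appendix A.1 contains the entire proof of the convergence theorem. Appendix A.2 contains the example, which that proof does not use.

### 1.1 Related work

*Task Modeling:* The theorem is due to [1]. Its coefficient bound also appears, at confidence $0.99$ and with the same two-lemma outline, in Li, Nguyen, and Zhang [7].

*Random Design Least Squares:* The closest earlier argument is that of Cohen, Davenport, and Leviatan [3]. They combine a matrix Chernoff bound with a second moment calculation for the population residual. We keep their outline and that calculation, replace the Chernoff bound, and add the treatment of the shared validation set and the empirical risk. Related analyses are given by Hsu, Kakade, and Zhang [6] and, for Shapley values, by Musco and Witter [8]. Biau [2] applies this method to subsets of a fixed size. The symmetry argument we use to show that all subsets have equal leverage appears there.

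*Matrix Concentration:* The statement of our Lemma A.1 follows, with better constants, from the matrix Chernoff inequality [11]. Earlier elementary treatments of such sums use the Golden–Thompson inequality [9], or symmetrization and trace moments [12]. Our proof borrows two facts about the randomized Kaczmarz method: the mean square contraction of Strohmer and Vershynin [10], and the formula for the expected iterate (see Gower and Richtárik [4]). Those works deduce convergence from an eigenvalue bound, whereas we use resampling to deduce the eigenvalue bound from convergence. We have not found this argument elsewhere.

## 2 Methodology

We first describe the estimator. We then state its guarantee and show that the Euclidean constant has the right order.

### 2.1 Preliminaries

**Problem setup.** Let $1\le\alpha\le k/2$ be integers. Let $\mathcal F$ be the class of loss functions of the target task's predictors, with values in $[0,C]$. Let $\xi_1,\dots,\xi_N$ be i.i.d. validation samples from the target distribution. The procedure of [1] has two steps.

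i) **Train and evaluate.** For $i=1,\dots,n$, draw a uniform subset $S_i\subseteq\{1,\dots,k\}$ of size $\alpha$, with indicator vector $x_i\in\{0,1\}^k$. Training with $S_i$ yields a predictor whose loss function is $h_i\in\mathcal F$. Record
$$y_i=f_t(S_i)=\frac1N\sum_{j=1}^N h_i(\xi_j).$$

ii) **Fit.** Let $\hat\theta_n$ be any minimizer of
$$\hat{\mathcal L}_n(\theta)=\frac1n\sum_{i=1}^n(\theta^\top x_i-y_i)^2.$$

The population risk is $\mathcal L(\theta)=\mathbb E(\theta^\top x_1-y_1)^2$, and $\theta^\star$ is its minimizer.

The training sets are held fixed, as in [1, equation (21)], where the mean of $f_t(S)$ is the population loss of the trained predictor. Training may be deterministic or may use a fresh random seed in each run. Thus the pairs $(x_i,h_i)$ are i.i.d. and independent of the validation samples. The responses $y_i$ are generally dependent, because they share those samples.

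**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-ones vector. Set $A=\mathbb E[x_1x_1^\top]$ and $\|\theta\|_A^2=\theta^\top A\theta$. Then $\|\hat\theta_n-\theta^\star\|_A$ is the root mean square difference between the two models' predictions on a fresh subset. With independent uniform signs $\sigma_j$, the Rademacher complexity is
$$\mathcal R_N(\mathcal F)=\mathbb E\sup_{h\in\mathcal F}\frac1N\sum_{j=1}^N\sigma_jh(\xi_j)\ \ge 0.$$

For $\delta\in(0,1)$, put $\Lambda=\log(k/\delta)$. The right-hand sides of equations (4) and (5) in [1] are
$$
\begin{aligned}
B_1&=\mathcal R_N(\mathcal F)+\sqrt{\frac{\alpha\Lambda}{N}}+C\alpha^2\Lambda\sqrt{\frac kn}+C\alpha\sqrt{\frac{k}{\delta n}},\\
B_2&=C\alpha\,\mathcal R_N(\mathcal F)+C\alpha^{3/2}\sqrt{\frac{\Lambda}{N}}+C^2\alpha^{7/2}\Lambda\sqrt{\frac kn}+C^2\alpha^{5/2}\sqrt{\frac{k}{\delta n}}.
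\end{aligned}
$$
The theorem of [1] asserts that $\|\hat\theta_n-\theta^\star\|\lesssim B_1$ and $\mathcal L(\theta^\star)-\hat{\mathcal L}_n(\hat\theta_n)\lesssim B_2$ with probability at least $1-\delta$.

### 2.2 Estimating task models

**Theorem 2.1.** *In the setting of Section 2.1, let $\delta\in(0,1)$ and $n\ge4k\log(4k/\delta)$. Define*
$$\varepsilon=\sqrt{\frac{k}{\delta n}}+\sqrt{\frac{\log(12/\delta)}{N}}.$$
*With probability at least $1-\delta$,*
$$
\|\hat\theta_n-\theta^\star\|_A\le9C\varepsilon,\qquad
\|\hat\theta_n-\theta^\star\|\le13C\sqrt{\frac k\alpha}\,\varepsilon,\qquad
\big|\mathcal L(\theta^\star)-\hat{\mathcal L}_n(\hat\theta_n)\big|\le4C^2\varepsilon. \tag{1}
$$
*On the same event, with $\bar C=\max(1,C)$,*
$$
\|\hat\theta_n-\theta^\star\|\le26\,\bar C\,\frac{\sqrt k}{\alpha}\,B_1,\qquad
\big|\mathcal L(\theta^\star)-\hat{\mathcal L}_n(\hat\theta_n)\big|\le8\,\bar C\,B_2. \tag{2}
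$$
*If $1\le n<4k\log(4k/\delta)$, the second inequality in (2) holds deterministically.*

The inequalities (2) are the two conclusions of [1, Theorem 2.1]. By (1), at fixed accuracy and confidence and with enough validation data, $O(k\log k)$ subsets suffice for both the predictions and the risk, whatever the value of $\alpha$. The proof is in Appendix A.1.

### 2.3 Determining the Euclidean constant

When $\alpha\ge\sqrt k$, both constants in (2) are bounded in terms of $C$ alone. For smaller $\alpha$, no proof can remove the factor $\sqrt k/\alpha$.

**Theorem 2.2.** *Let $k\ge2$ and $1\le\alpha\le\sqrt k$. There is an instance with $C=1$, $\delta=1/k$, and $N=\lceil\log_2k\rceil$ such that, for all sufficiently large $n$,*
$$\Pr\left[\|\hat\theta_n-\theta^\star\|>\frac{\sqrt k}{9\alpha}\,B_1\right]>\delta.$$

The proof is in Appendix A.2.

*Remark.* This factor does not appear in the argument of [1] because its equation (18) bounds the smallest eigenvalue of $A$ from below by $1-\alpha/k$. That eigenvalue is in fact $\alpha(k-\alpha)/(k(k-1))$; see equation (5) below.

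## 3 Conclusion

The convergence theorem for task modeling follows from a short lemma on products of projections, scalar tail bounds, and two least squares identities. The proof gives nearly linear sample complexity for the predictions and the risk, with no dependence on the subset size or on the complexity of the predictor class. It also identifies the dimension factor that the Euclidean bound must carry.

## A Proofs of Theorems 2.1 and 2.2

**Notations:** For $v,w\in\mathbb R^n$, write $\langle v,w\rangle_n=\frac1n\sum_iv_iw_i$ and $\|v\|_n^2=\langle v,v\rangle_n$. Let $X$ be the $n\times k$ matrix with rows $x_i^\top$. Let $P$ be the orthogonal projection onto its column space, and let $Q=\mathrm{Id}-P$.

We use Hoeffding's inequality [5] in the following form. If $W$ is the average of $N$ independent $[0,1]$-valued random variables, then $\Pr[|W-\mathbb EW|>a]\le2e^{-2Na^2}$ for all $a\ge0$.

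### A.1 Proof of Theorem 2.1

We begin with the smallest eigenvalue of a sample covariance.

**Lemma A.1.** *Let $u_1,\dots,u_n$ be i.i.d. unit vectors in $\mathbb R^k$ with $\mathbb E[u_1u_1^\top]=\mathrm{Id}/k$. The smallest eigenvalue $\lambda$ of $G=\frac1n\sum_iu_iu_i^\top$ satisfies*
$$\Pr\left[\lambda\le\frac1{9k}\right]\le ke^{-n/(4k)}.$$

*Proof.* Draw $J_1,\dots,J_n$ uniformly from $\{1,\dots,n\}$, independently of each other and of the vectors. Set
$$v_j=u_{J_j},\qquad M_0=\mathrm{Id},\qquad M_j=(\mathrm{Id}-v_jv_j^\top)M_{j-1}.$$
We estimate $\mathbb E\|M_n\|_F^2$ in two ways.

First, condition on $u_1,\dots,u_n$. The factors of $M_n$ are then independent, each with mean $\mathrm{Id}-G$. Hence $M_n$ has conditional mean $(\mathrm{Id}-G)^n$, which has $(1-\lambda)^n$ as an eigenvalue. By Jensen's inequality,
$$\mathbb E(1-\lambda)^{2n}\le\mathbb E\|M_n\|_F^2. \tag{3}$$

Second, condition only on the pairs $(J_l,v_l)$ with $l<j$. By Pythagoras' theorem,
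$$\|M_j\|_F^2=\|M_{j-1}\|_F^2-\|M_{j-1}^\top v_j\|^2.$$
With probability at least $(n-j+1)/n$, the index $J_j$ has not appeared before. In that case $v_j$ is a fresh copy of $u_1$, so the subtracted term has mean $\|M_{j-1}\|_F^2/k$. Otherwise the subtracted term is still nonnegative. Since $\|M_0\|_F^2=k$, iterating gives
$$\mathbb E\|M_n\|_F^2\le k\prod_{j=1}^n\Big(1-\frac{n-j+1}{nk}\Big)\le ke^{-n/(2k)}. \tag{4}$$

If $\lambda\le1/(9k)$, then $1-\lambda\ge e^{-\lambda/(1-\lambda)}\ge e^{-1/(8k)}$, and so $(1-\lambda)^{2n}\ge e^{-n/(4k)}$. The lemma follows from (3), (4), and Markov's inequality. □

*Proof of Theorem 2.1.* To prove (1), divide all losses by $C$, so that $C=1$. Put
$$s=\sqrt{\frac{k}{\delta n}},\qquad \tau=\sqrt{\frac{\log(12/\delta)}{N}},$$
so that $\varepsilon=s+\tau$.

**The subsets.** The diagonal entries of $A$ equal $p=\alpha/k$, and the other entries equal $q=\alpha(\alpha-1)/(k(k-1))$. Thus
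$$A=(p-q)\,\mathrm{Id}+q\,\mathbf 1\mathbf 1^\top,\qquad \lambda_{\min}(A)=p-q=\frac{\alpha(k-\alpha)}{k(k-1)}\ge\frac{\alpha}{2k}. \tag{5}$$
Let $z_i=A^{-1/2}x_i$, so that $\mathbb E[z_iz_i^\top]=\mathrm{Id}$. Since $A$ is invariant under permutations of the tasks, $\|z_i\|^2$ is the same for every subset. It therefore equals its mean, which is $k$. By Lemma A.1 applied to $z_i/\sqrt k$, with probability at least $1-\delta/4$,
$$\|\theta\|_A\le3\|X\theta\|_n\quad\text{for all }\theta\in\mathbb R^k. \tag{6}$$

**The responses.** Let $m_i=\mathbb E_\xi\,h_i(\xi)\in[0,1]$ be the population loss of the $i$-th predictor. Define the validation error $\eta$ and the residual $r$ by
$$y=m+\eta,\qquad m=X\theta^\star+r.$$
Given $(x_i,h_i)$, the error $\eta_i$ has mean zero and variance at most $1/(4N)$. Hence $\mathcal L(\theta)=\mathbb E(\theta^\top x_1-m_1)^2+\mathbb E\eta_1^2$. The optimality of $\theta^\star$ now gives
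$$\mathbb E[r_1z_1]=0,\qquad \mathcal L(\theta^\star)=\mathbb E[m_1r_1]+\mathbb E\eta_1^2,\qquad \mathbb Er_1^2\le\tfrac14. \tag{7}$$
The first relation is the normal equation, and it implies the second. The third follows by comparison with $\theta=\mathbf 1/(2\alpha)$, which always predicts $1/2$.

Consider the two averages of centered i.i.d. terms
$$g=\frac1n\sum_{i=1}^nr_iz_i,\qquad b=\langle m,r\rangle_n-\mathbb E[m_1r_1].$$
By (7), $\mathbb E\|g\|^2\le k/(4n)$ and $\mathbb Eb^2\le1/(4n)$.

Hoeffding's inequality, applied conditionally on $h_i$, gives $\Pr[\exp(N\eta_i^2)>a]\le2/a^2$ for $a\ge1$. Integrating yields $\mathbb E\exp(N\eta_i^2)\le3$. By convexity, $\mathbb E\exp(N\|\eta\|_n^2)\le3$, whatever the dependence among the $\eta_i$.

By Markov's inequality, each of the bounds
$$\|g\|\le s,\qquad |b|\le s,\qquad \|\eta\|_n\le\tau \tag{8}$$
fails with probability at most $\delta/4$. So (6) and (8) hold together with probability at least $1-\delta$. We work on this event.

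**The two identities.** Write $Pr=Xw$. By (6) and (8),
$$\|Pr\|_n^2=\langle r,Xw\rangle_n=g^\top A^{1/2}w\le s\|w\|_A\le3s\|Pr\|_n,$$
so $\|Pr\|_n\le3s$. Since $X\hat\theta_n=Py$, we have the first identity,
$$X(\hat\theta_n-\theta^\star)=Pr+P\eta.$$
By (6), it gives $\|\hat\theta_n-\theta^\star\|_A\le3(3s+\tau)\le9\varepsilon$. The Euclidean bound in (1) follows from (5), since $9\sqrt2<13$.

Next, $Qm=Qr$, so
$$\hat{\mathcal L}_n(\hat\theta_n)=\langle y,Qy\rangle_n=\langle m,Qr\rangle_n+\langle y+m,Q\eta\rangle_n.$$
Subtracting the value of $\mathcal L(\theta^\star)$ in (7) gives the second identity,
$$\hat{\mathcal L}_n(\hat\theta_n)-\mathcal L(\theta^\star)=b-\langle m,Pr\rangle_n+\langle y+m,Q\eta\rangle_n-\mathbb E\eta_1^2.$$
Because $\|m\|_n\le1$ and $\|y\|_n\le1$, the right-hand side has absolute value at most $s+3s+2\tau+1/(4N)\le4\varepsilon$. This proves (1).

**The original form.** Return to a general $C$. Since $k\ge2$, we have $\log(12/\delta)\le4\Lambda$. Keeping only the second and fourth terms of $B_1$ and $B_2$, we get
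$$C\sqrt\alpha\,\varepsilon\le2\bar CB_1,\qquad C^2\varepsilon\le2\bar CB_2.$$
Thus (1) implies (2).

Finally, suppose $n<4k\log(4k/\delta)$, so that $n<12k\Lambda$. The third term of $B_2$ is then at least $C^2\sqrt{\Lambda/12}\ge C^2/8$. Both minimal risks lie in $[0,C^2]$, by comparison with $\theta=0$. They therefore differ by at most $8B_2$. □

### A.2 Proof of Theorem 2.2

We first find a sign function of the subset whose linear fit has large coefficients. For $w\in\{\pm1\}^k$, let
$$\beta_w=A^{-1}\,\mathbb E\big[\operatorname{sgn}(w^\top x_1)\,x_1\big],$$
where $\operatorname{sgn}(0)=1$.

**Lemma A.2.** *If $\alpha\le\sqrt k$, then $\|\beta_w\|\ge\sqrt{k/(6\alpha)}$ for some $w\in\{\pm1\}^k$.*

*Proof.* For every $w$,
$$\mathbb E_{x_1}|w^\top x_1|=w^\top A\beta_w\le\|Aw\|\,\|\beta_w\|.$$
We average this inequality over a uniform $w$. For fixed $x_1$, the variable $Z=w^\top x_1$ is a sum of $\alpha$ independent signs, so $\mathbb EZ^2=\alpha$ and $\mathbb EZ^4\le3\alpha^2$. By Hölder's inequality,
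$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt{\frac\alpha3}.$$
On the other side, $q\le p^2$ gives
$$\mathbb E_w\|Aw\|^2=\|A\|_F^2\le\frac{\alpha^2}{k}+\frac{\alpha^4}{k^2}\le\frac{2\alpha^2}{k}.$$
Therefore $\sqrt{\alpha/3}\le\alpha\sqrt{2/k}\,\max_w\|\beta_w\|$, as claimed. □

*Proof of Theorem 2.2.* Fix $w$ from Lemma A.2. Let the target labels be uniform in $\{\pm1\}$, and let $\mathcal F$ consist of the zero-one losses of the two constant classifiers. Training on $S_i$ returns the constant $\operatorname{sgn}(w^\top x_i)$. This is the majority vote of the selected tasks when task $j$ always has label $w_j$.

Here $\mathcal R_N(\mathcal F)$ is half the expected absolute value of an average of $N$ independent signs, so it is at most $1/(2\sqrt N)$. Also $\Lambda/N\le2\log2$. Hence
$$\lim_{n\to\infty}\frac{\sqrt k}{9\alpha}B_1\le\frac{\sqrt k}{9\alpha}\Big(\frac12+\sqrt{2\alpha\log2}\Big)<0.19\sqrt{\frac k\alpha}. \tag{9}$$

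Let $\bar Y$ be the mean of the validation labels. Then $y_i=\frac12-\frac12\bar Y\operatorname{sgn}(w^\top x_i)$ and $\theta^\star=\mathbf 1/(2\alpha)$. By the law of large numbers, $X^\top X/n\to A$ and
$$\hat\theta_n-\theta^\star\longrightarrow-\tfrac12\bar Y\beta_w\quad\text{almost surely}.$$
The event $|\bar Y|=1$ has probability $2^{1-N}>1/k=\delta$. On this event the limit has norm at least $\sqrt{k/(24\alpha)}>0.2\sqrt{k/\alpha}$. Comparing with (9) and applying Fatou's lemma proves the theorem. □
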